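\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Armijo-type tangent search for nonsmooth optimization on Riemannian submanifolds with optimal worst-case retraction cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing trial steps in the ambient space saves retractions in optimization on a submanifold.
We determine how many retractions remain necessary when the objective is only $G$-Lipschitz continuous, possibly nonsmooth and nonconvex.
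The submanifold is closed, and both it and its retraction deviate from the tangent planes at most quadratically, with constant $\kappa$.
For a fixed $\varepsilon\in(0,G]$, we give a method whose iterates converge R-quadratically to an $\varepsilon$-stationary point, without any error bound or nondegeneracy condition.
From an initial gap $\Delta$, it comes within a small distance $\delta$ of that point after $O(\kappa G\Delta/\varepsilon^2)+\lceil\log_2\log_2(\varepsilon/(\kappa G\delta))\rceil$ retractions.
If the manifold is accessible only through retractions and tangent spaces, and the dimension is unrestricted, then for small $\varepsilon$ both terms are necessary and the coefficient of the second is exact.
This remains true for randomized methods, convex objectives, and the projection retraction.
For general objectives, the number of ambient evaluations may be exponential in the dimension.
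For $\rho$-weakly convex objectives, the retraction bound holds with $\kappa G+\rho$ in place of $\kappa G$, using a number of subgradients that is independent of the dimension and polylogarithmic in $1/\delta$.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization; nonsmooth optimization; Armijo condition; retraction; quadratic convergence; oracle complexity

\section{Introduction}\label{sec:intro}

An iterative method on a submanifold $\M$ of $\R^n$ chooses a tangent vector $v$ at the current point $x$ and returns to $\M$ by a retraction $R_x(v)$~\cite{AMS}.
The retraction can be much more expensive than the addition $x+v$.
Sato, Yamakawa, and Aihara~\cite{SYA} therefore test the Armijo condition at $x+v$ first and retract only the candidates that pass.
They prove global convergence for an objective with a Lipschitz gradient and observe large savings in experiments.
Their aim is to retract only when it cannot be avoided, which raises the question of how often that is.

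We answer this question for Lipschitz objectives $f$.
This class includes $\ell_1$ penalties, robust losses, and nonconvex piecewise smooth functions.
For such functions, replacing $R_x(v)$ by $x+v$ is a delicate approximation.
The two points may lie on different sides of a kink, so that their subgradients are unrelated however small $v$ is.
For the same reason, the appropriate goal is to compute a point within distance $\delta$ of an $\varepsilon$-stationary point.
Here $\varepsilon$ bounds the remaining slope and $\delta$ is the precision with which the point is located.

For smooth objectives, Riemannian gradient descent needs $O(\varepsilon^{-2})$ iterations~\cite{BAC}, and retractions have been counted as a separate resource in~\cite{JMSZ,TMG}.
For the sum of a smooth and a convex function on the Stiefel manifold, the method of~\cite{CMSZ} solves a subproblem on the tangent plane and then retracts. It obtains a step of size $O(\varepsilon)$ in $O(\varepsilon^{-2})$ iterations.
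For weakly convex objectives, subgradient methods need $O(\varepsilon^{-4})$ iterations, each with a retraction~\cite{Li,DDS}.
In the closely related setting of Taylor-like models and composite functions, $O(\varepsilon^{-2})$ model minimizations give a point at distance $O(\varepsilon)$ from an $\varepsilon$-stationary point~\cite{DIL,DP}.

These nonsmooth guarantees tie $\delta$ to $\varepsilon$, so that applying them with $\delta\ll\varepsilon$ costs a power of $1/\delta$.
For convex composite problems, this can be reduced to $\log(1/\delta)$ model minimizations by solving a final strongly convex proximal problem with a linearly convergent method.
Quadratic convergence is known under additional sharpness conditions~\cite{BF,DL}.
For general Lipschitz functions, even in a Euclidean space, no method with local access to $f$ reaches our goal with a dimension-independent number of evaluations~\cite{KS}.

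We show that the cost in retractions is nevertheless small for every Lipschitz objective.
Let $G$ be the Lipschitz constant, $\Delta$ the initial gap, and $\kappa$ the curvature constant in Assumption~\ref{ass}.
Suppose that the manifold is accessed through retractions and tangent spaces, the dimension is unrestricted, and evaluations of $f$ are not counted.
For small $\varepsilon$ and $\delta\le\varepsilon/(2\kappa G)$, the worst-case number of retractions is then
\begin{equation}\label{eq:main}
\Theta\left(\frac{\kappa G\Delta}{\varepsilon^2}+\log_2\log_2\frac{\varepsilon}{\kappa G\delta}\right)
\end{equation}
(Theorem~\ref{thm:minimax}).
The first term is already necessary for a linear objective, and the second for solving one scalar equation.
Thus, nonsmoothness and nonconvexity require no retractions beyond the order needed for these two elementary problems.

The upper bound comes from a method that converges R-quadratically to an $\varepsilon$-stationary point from any initial point and does not need to know $\kappa$ (Theorem~\ref{thm:conv}).
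In accordance with~\cite{KS}, its searches on tangent planes may be expensive for general $f$.
For $\rho$-weakly convex $f$, we implement them with subgradient steps.
The retraction count is then $O(\varepsilon^{-2}+\log\log(1/\delta))$, and the subgradient count is $O(\varepsilon^{-4}+\varepsilon^{-2}\operatorname{polylog}(1/\delta))$, with constants depending on $\kappa$, $G$, $\rho$, and $\Delta$ but not on the dimension (Theorem~\ref{thm:weak}).

The method demands a decrease proportional to the step length and slightly raises the required slope after each retraction of a short step.
The previous search has excluded descent at the old slope, so a step at the new slope can profit only from the second-order error of the previous tangent plane.
It must therefore be quadratically shorter.
The distance penalty comes from Ekeland's principle~\cite{Eke}, which was applied to Taylor-like models in~\cite{DIL}.
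Successive localization is also the idea behind recursive regularization for convex problems~\cite{AZ,DD}.
To our knowledge, its use to obtain quadratic convergence for arbitrary Lipschitz objectives is new.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:alg} presents the method.
Section~\ref{sec:conv} proves its convergence and cost bounds.
Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:app} gives applications, and Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and terminology}

Let $\M$ be a $C^1$ submanifold of $\R^n$ that is closed as a subset.
All norms and distances are Euclidean.
The tangent space $T_x\M$ is a linear subspace of $\R^n$, and $P_x$ is the orthogonal projection onto it.
We call $x+T_x\M$ the tangent plane at $x$.
We consider the problem
\begin{equation}\label{prob}
\operatorname*{Minimize}_{x\in\M}\quad f(x),
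\end{equation}
where $f\colon\R^n\to\R$ is Lipschitz continuous.
Its limiting subdifferential~\cite{RW} is denoted by $\partial f$.
The function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
In that case,
\begin{equation}\label{eq:weak}
f(y)\ge f(x)+\langle\xi,y-x\rangle-\frac\rho2\|y-x\|^2
\qquad\text{for all }\xi\in\partial f(x).
\end{equation}

\subsection{Stationarity and retractions}

\begin{definition}
A point $x\in\M$ is $\varepsilon$-stationary if $\|P_x\xi\|\le\varepsilon$ for some $\xi\in\partial f(x)$.
The set of these points is denoted by $\Sigma_\varepsilon$.
\end{definition}

For $C^1$ functions, this means $\|\grad f(x)\|\le\varepsilon$.
In general, it implies the corresponding condition for the Clarke subdifferential.
The set $\Sigma_\varepsilon$ is closed, since $\partial f$ is bounded and has a closed graph and $P_x$ is continuous in $x$.

If $y$ locally minimizes $f+\varepsilon\|\cdot-z\|$ on $\M$, then Fermat's rule and the sum rule~\cite[Chapter~10]{RW} give $\xi\in\partial f(y)$ and a vector $u$ with $\|u\|\le1$ such that $\xi+\varepsilon u$ is normal to $\M$ at $y$.
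Hence, for any $z\in\R^n$,
\begin{equation}\label{eq:fermat}
y\text{ locally minimizes }f+\varepsilon\|\cdot-z\|\text{ on }\M
\quad\Longrightarrow\quad y\in\Sigma_\varepsilon .
\end{equation}

\begin{assumption}\label{ass}
There are positive constants $G,\Delta,\kappa,\bar r$ with the following properties.
\begin{description}
\item[{\rm (A1)}] The function $f$ is $G$-Lipschitz, and the initial point $x_0\in\M$ satisfies $f(x_0)-\inf_\M f\le\Delta$.
\item[{\rm (A2)}] For all $x,y\in\M$, we have $\dist(y,x+T_x\M)\le\kappa\|y-x\|^2$.
\item[{\rm (A3)}] For $x\in\M$ and $v\in T_x\M$ with $\|v\|\le\bar r$, the retraction $R_x(v)\in\M$ is defined and satisfies $\|R_x(v)-x-v\|\le\kappa\|v\|^2$.
\end{description}
\end{assumption}

Condition (A2) says that $\M$ has reach at least $1/(2\kappa)$~\cite[Theorem~4.18]{Fed}.
Conditions (A2) and (A3) hold for every smooth retraction on a smooth compact submanifold.
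We use no property of $R$ other than (A3), and $\bar r$ may always be decreased.
The upper bounds involve $f$ only within distance $\bar r$ of $\M$, so the hypotheses on $f$ are needed only on a neighborhood of that set.

\section{Ambient Armijo tests and the tangent search}\label{sec:alg}

\subsection{Overview of the ambient test}

For a descent direction $p$ and $\tau\in(0,1)$, the method of~\cite{SYA} backtracks on $\alpha$ until
\[
f(x+\alpha p)\le f(x)+\tau\alpha\langle\grad f(x),p\rangle,
\]
and then checks the same inequality at $R_x(\alpha p)$.
Without differentiability, we still have
\begin{equation}\label{eq:value}
|f(R_x(v))-f(x+v)|\le\kappa G\|v\|^2
\end{equation}
by (A1) and (A3).
Information about function values therefore survives a retraction, although information about subgradients may not.
This suggests the following certificate.

\begin{definition}
Let $S\subset\R^n$.
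A point $z\in S$ is $(s,\eta,\gamma)$-stable on $S$ if
\[
f(z)\le f(y)+\eta\|y-z\|+\gamma
\qquad\text{for all }y\in S\text{ with }\|y-z\|\le s.
\]
\end{definition}

\subsection{Tangent search with increasing slopes}

Fix $\varepsilon\in(0,G]$.
For a current radius $r\in(0,\bar r]$ and a level $j=0,1,2,\dots$, put
\[
r_j\coloneqq4^{-j}\,2^{1-2^j}r,\qquad
\eta_j\coloneqq\frac{j+1}{j+2}\,\varepsilon,\qquad
\sigma_j\coloneqq\frac{\varepsilon}{2(j+2)(j+3)}.
\]
Then $r_0=r$, $\eta_0=\varepsilon/2$, and
\begin{equation}\label{eq:sched}
r_{j+1}\le\frac{r_j}{8},\qquad
\frac{r_j^2}{r_{j+1}}=8\cdot4^{-j}r,\qquad
\eta_{j+1}=\eta_j+2\sigma_j<\varepsilon,\qquad
\sigma_j\ge\frac{2^{-j}\varepsilon}{12}.
\end{equation}
For the analysis, define
\[
r_*\coloneqq\frac{2^{-12}\varepsilon}{\kappa G+\rho}.
\]
We use two implementations of the search.
For that of Proposition~\ref{prop:general}, which applies to every Lipschitz $f$, we set $\rho\coloneqq0$ in this formula.
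For that of Proposition~\ref{prop:weak}, $\rho$ is the weak convexity constant.

We call level $j$ \emph{safe} if $r\le2^jr_*$.
All levels after a safe level are safe.
At a safe level, \eqref{eq:sched} gives $r_j\le4^{-j}r_*$ and $r_j^2\le8\cdot2^{-j}r_*r_{j+1}$, and hence
\begin{equation}\label{eq:safe}
8\kappa Gr_j^2\le\sigma_jr_{j+1},\qquad
256\cdot2^j\rho\,r_j\le\sigma_j .
\end{equation}

A vector $v$ at level $j$ is \emph{short} if $\|v\|\le r_j/2$, and \emph{long} otherwise.
A \emph{tangent search of level $j$ at $z\in\M$} is a procedure that uses no retraction and returns $v\in T_z\M$ with the following properties.
\begin{description}
\item[{\rm (S1)}] We have $\|v\|\le r_j$ and $f(z+v)\le f(z)-\eta_j\|v\|$.
\item[{\rm (S2)}] If the level is safe and $v$ is short, then $z+v$ is $(2r_{j+1},\,\eta_j+\sigma_j,\,\sigma_jr_{j+1}/4)$-stable on $z+T_z\M$.
\end{description}
Condition (S1) is an ambient Armijo condition in which the prescribed slope $\eta_j$ replaces the directional derivative.

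\begin{algorithm}[ht]
\caption{Armijo-type tangent search method for Problem~\eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\Require A tolerance $\varepsilon$, a radius $\bar r$, and a point $x_0\in\M$. Set $x\coloneqq x_0$ and $r\coloneqq\bar r$.
\Loop
\State Set $z_0\coloneqq x$.
\For{$j=0,1,2,\dots$}
\State Compute $v_j$ by a tangent search of level $j$ at $z_j$. \Comment{Step~1}
\State If $v_j$ is long, leave the for-loop.
\State Set $z_{j+1}\coloneqq R_{z_j}(v_j)$. \Comment{Step~2}
\EndFor
\If{$j=0$ and $f(R_x(v_0))\le f(x)-\varepsilon\|v_0\|/4$} \Comment{Step~3}
\State Set $x\coloneqq R_x(v_0)$.
\Else
\State Set $r\coloneqq r/2$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}.
We call one execution of its outer loop a \emph{pass}.
A finite pass is \emph{successful} if it updates $x$, and \emph{unsuccessful} if it halves $r$.
Step~3 computes one retraction if $j=0$ and none otherwise.
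We will show that some pass is infinite and that its points $z_j$ converge.
When the constants are known, the error bound in Theorem~\ref{thm:conv} tells us when to stop.

\section{Global convergence and cost of Algorithm~\ref{alg}}\label{sec:conv}

Throughout this section, Assumption~\ref{ass} holds and $0<\varepsilon\le G$.
We first construct the tangent searches and then analyze the algorithm.

\subsection{Well-definedness of the tangent search}

\begin{proposition}\label{prop:general}
A tangent search can be performed with finitely many values of $f$.
\end{proposition}

\begin{proof}
Let $\gamma\coloneqq\sigma_jr_{j+1}/4$ and $B\coloneqq\{w\in T_z\M:\|w\|\le r_j\}$.
The function $\varphi(w)\coloneqq f(z+w)+\eta_j\|w\|$ is $2G$-Lipschitz.
Let $v$ minimize it over a finite $\gamma/(2G)$-net of $B$ that contains $0$.
Then $\varphi(v)\le\varphi(0)$, which is (S1), and $\varphi(v)\le\min_B\varphi+\gamma$.

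If $v$ is short and $w\in T_z\M$ satisfies $\|w-v\|\le2r_{j+1}$, then $w\in B$.
Therefore,
\[
f(z+v)\le f(z+w)+\eta_j(\|w\|-\|v\|)+\gamma\le f(z+w)+\eta_j\|w-v\|+\gamma .
\]
This proves (S2).
\end{proof}

Any other way of minimizing $\varphi$ to accuracy $\gamma$, with $\varphi(v)\le\varphi(0)$, can replace the net.
For weakly convex $f$, the following implementation avoids dependence on the dimension.

\begin{proposition}\label{prop:weak}
If $f$ is $\rho$-weakly convex, then a tangent search of level $j$ can be performed with $O(8^j(j+1)^4G^2/\varepsilon^2)$ values and subgradients of $f$.
The implied constant is absolute, and the procedure does not use $\rho$ or $\kappa$.
\end{proposition}

\begin{proof}
Let $I\coloneqq\lfloor\log_4(r_j/r_{j+1})\rfloor=\lfloor1+2^{j-1}\rfloor$, so that $1\le I\le2^j$.
For $0\le i<I$, put
\[
t_i\coloneqq4^{-i}r_j,\qquad
\mu_i\coloneqq\eta_j+\frac{i\sigma_j}{I},\qquad
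e_i\coloneqq\frac{\sigma_jt_i}{64I}.
\]
Note that $4r_{j+1}\le t_{I-1}<16r_{j+1}$.

Start from $p_0\coloneqq z$.
Given $p_i$, let $B_i$ be the ball of radius $t_i$ around $p_i$ in $z+T_z\M$, and let $\varphi_i\coloneqq f+\mu_i\|\cdot-p_i\|$.
Apply $Q\coloneqq\lceil(256GI/\sigma_j)^2\rceil$ projected subgradient steps to $\varphi_i$ on $B_i$, starting from $q_0=p_i$ with step size $t_i/(2G\sqrt Q)$.
Let $p_{i+1}$ be the point among $q_0,\dots,q_{Q-1}$ with the least value of $\varphi_i$.
If $\|p_1-z\|>r_j/2$, return $v\coloneqq p_1-z$ immediately.
Otherwise, return $v\coloneqq p_I-z$.
The cost is $O(IQ)$, as stated.

Since $q_0$ is a candidate,
\begin{equation}\label{eq:inner}
f(p_{i+1})\le f(p_i)-\mu_i\|p_{i+1}-p_i\| .
\end{equation}
Summation and the triangle inequality give the decrease in (S1).
Moreover, $\|v\|\le r_j$ in the first case and $\|v\|\le r_j/2+r_j/3$ in the second.

To prove (S2), suppose that the level is safe and $\|p_1-z\|\le r_j/2$.
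The subgradients $g_k$ used at the points $q_k$ have norm at most $2G$.
Expanding $\|q_{k+1}-y\|^2$ and summing gives
\[
\frac1Q\sum_{k<Q}\langle g_k,q_k-y\rangle\le\frac{2Gt_i}{\sqrt Q}\qquad(y\in B_i).
\]
By \eqref{eq:weak} and the second inequality in \eqref{eq:safe},
\[
\varphi_i(p_{i+1})-\min_{B_i}\varphi_i\le\frac{2Gt_i}{\sqrt Q}+2\rho t_i^2\le e_i .
\]
As in Proposition~\ref{prop:general}, if $\|p_{i+1}-p_i\|\le t_i/2$, then $p_{i+1}$ is $(t_i/2,\mu_i,e_i)$-stable on the plane.
If also $i+1<I$, we apply this stability to $p_{i+2}$ and use \eqref{eq:inner} at index $i+1$ to obtain
\[
\frac{\sigma_j}{I}\,\|p_{i+2}-p_{i+1}\|\le e_i .
\]
Thus, $\|p_{i+2}-p_{i+1}\|\le t_i/64\le t_{i+1}/2$.
By induction, $p_I$ is $(t_{I-1}/2,\mu_{I-1},e_{I-1})$-stable.
The bounds on $t_{I-1}$ now give (S2).
\end{proof}

\subsection{Quadratic convergence and the number of retractions}

The first lemma transfers the certificate from the tangent plane to the manifold.

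\begin{lemma}\label{lem:transfer}
If level $j$ is safe and $v_j$ is short, then $z_{j+1}$ is
$\bigl(\frac32r_{j+1},\,\eta_j+\sigma_j,\,\frac7{16}\sigma_jr_{j+1}\bigr)$-stable on $\M$.
Moreover, $\|z_{j+1}-z_j\|\le\frac34r_j$.
\end{lemma}

\begin{proof}
Put $p\coloneqq z_j+v_j$ and $e\coloneqq\|z_{j+1}-p\|$.
By (A3), \eqref{eq:safe}, and $\sigma_j\le G$, we have $e\le\kappa r_j^2/4\le r_{j+1}/32$.
This proves the last assertion.

Let $y\in\M$ satisfy $\|y-z_{j+1}\|\le\frac32r_{j+1}$, and let $\hat y$ be its orthogonal projection onto $z_j+T_{z_j}\M$.
Since $p$ lies in this plane,
\[
\|\hat y-p\|\le\|y-p\|\le\|y-z_{j+1}\|+e\le2r_{j+1}.
\]
Also, $\|y-z_j\|\le2r_{j+1}+r_j/2\le r_j$, so (A2) gives $\|y-\hat y\|\le\kappa r_j^2$.
Using (S2) and $\eta_j+\sigma_j\le G$, we obtain
\begin{align*}
f(z_{j+1})&\le f(p)+Ge\\
&\le f(\hat y)+(\eta_j+\sigma_j)\|y-z_{j+1}\|+\tfrac14\sigma_jr_{j+1}+2Ge\\
&\le f(y)+(\eta_j+\sigma_j)\|y-z_{j+1}\|+\tfrac14\sigma_jr_{j+1}+\tfrac32\kappa Gr_j^2 .
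\end{align*}
The last term is at most $\frac3{16}\sigma_jr_{j+1}$ by \eqref{eq:safe}.
\end{proof}

The next lemma shows that a short step at a safe level is never followed by a long one.
This is why the two terms in \eqref{eq:main} are added rather than multiplied.

\begin{lemma}\label{lem:short}
If level $j$ is safe and $v_j$ is short, then $v_{j+1}$ is short and $\dist(z_{j+1},\Sigma_\varepsilon)\le r_{j+1}/2$.
\end{lemma}

\begin{proof}
Write $z\coloneqq z_{j+1}$, $v\coloneqq v_{j+1}$, and $s\coloneqq r_{j+1}$.
By \eqref{eq:sched} and \eqref{eq:safe}, $\kappa Gs^2\le\sigma_js/512$.
For $y\coloneqq R_z(v)$, conditions (A3) and (S1) give
\[
\|y-z\|\le\|v\|+\kappa s^2\le\tfrac32s,\qquad
f(y)\le f(z)-(\eta_j+2\sigma_j)\|v\|+\kappa Gs^2 .
\]
Substituting these inequalities into the stability inequality of Lemma~\ref{lem:transfer} yields
\[
\sigma_j\|v\|\le\tfrac7{16}\sigma_js+2\kappa Gs^2\le\tfrac12\sigma_js .
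\]
Hence, $v$ is short.

Next, let $w$ minimize $f+\varepsilon\|\cdot-z\|$ over the compact set $\{y\in\M:\|y-z\|\le\frac32s\}$.
By Lemma~\ref{lem:transfer},
\[
f(w)+\varepsilon\|w-z\|\le f(z)\le f(w)+(\eta_j+\sigma_j)\|w-z\|+\tfrac12\sigma_js .
\]
Since $\varepsilon-\eta_j-\sigma_j\ge\sigma_j$, we have $\|w-z\|\le s/2$.
The ball constraint is therefore inactive at $w$, and \eqref{eq:fermat} gives $w\in\Sigma_\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass} holds and $0<\varepsilon\le G$.
Let $m\coloneqq\max\{0,\lceil\log_2(\bar r/r_*)\rceil\}$.
Then Algorithm~\ref{alg} enters an infinite pass after at most
\begin{equation}\label{eq:count}
\frac{2^{m+3}\Delta}{\varepsilon\bar r}+m^2
\le\frac{8\Delta}{\varepsilon\min\{\bar r,r_*/2\}}+m^2
\end{equation}
retractions.
The points of this pass, each new one costing one retraction, converge to a point $x^*\in\Sigma_\varepsilon$, and
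\begin{equation}\label{eq:quad}
\|z_j-x^*\|\le2\bar r\cdot2^{-2^j}\qquad\text{for all }j\ge m.
\end{equation}
\end{theorem}

\begin{proof}
Consider first a pass with $r\le r_*$, so that all levels are safe.
If $v_0$ is short, then the pass is infinite by Lemma~\ref{lem:short}.
If $v_0$ is long, then (S1), \eqref{eq:value}, and $\kappa Gr\le\varepsilon/4$ give
\[
f(R_x(v_0))\le f(x)-\frac\varepsilon2\|v_0\|+\kappa Gr\|v_0\|\le f(x)-\frac\varepsilon4\|v_0\|,
\]
so the pass is successful.
Consequently, there are at most $m$ unsuccessful passes, and $r\ge2^{-m}\bar r\ge\min\{\bar r,r_*/2\}$ throughout.

A successful pass uses one retraction and decreases $f(x)$ by at least $\varepsilon r/8$.
An unsuccessful pass leaves $x$ unchanged.
Hence, there are at most $2^{m+3}\Delta/(\varepsilon\bar r)$ successful passes, and some pass is infinite.

Level $m$ is safe in every pass.
By Lemma~\ref{lem:short}, a finite pass must find a long vector at a level $j\le m$.
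Each unsuccessful pass therefore uses at most $\max\{m,1\}$ retractions.
This proves \eqref{eq:count}.

In the infinite pass, all vectors are short.
For $j\ge m$, Lemma~\ref{lem:transfer} and \eqref{eq:sched} imply
\[
\sum_{i\ge j}\|z_{i+1}-z_i\|\le\frac34\cdot\frac87\,r_j\le r_j .
\]
Thus, $z_j$ converges to a point $x^*$ satisfying \eqref{eq:quad}.
Finally, $\dist(z_j,\Sigma_\varepsilon)\to0$ by Lemma~\ref{lem:short}.
Since $\Sigma_\varepsilon$ is closed, it contains $x^*$.
\end{proof}

\begin{theorem}\label{thm:weak}
Suppose that Assumption~\ref{ass} holds with $\bar r=r_*$, that $f$ is $\rho$-weakly convex, and that $0<\varepsilon\le G$.
Put $\Lambda\coloneqq\kappa G+\rho$, and let $\delta>0$ satisfy $D\coloneqq\log_2(\varepsilon/(\Lambda\delta))\ge1$.
With the search of Proposition~\ref{prop:weak}, Algorithm~\ref{alg} computes a point of $\M$ within distance $\delta$ of $\Sigma_\varepsilon$ using at most
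\[
2^{15}\frac{\Lambda\Delta}{\varepsilon^2}+\lceil\log_2D\rceil
\]
retractions and
\[
O\left(\frac{G^2}{\varepsilon^2}\left(\frac{\Lambda\Delta}{\varepsilon^2}+D^3\log^4(2D)\right)\right)
\]
values and subgradients of $f$.
The implied constant is absolute.
\end{theorem}

\begin{proof}
Here $m=0$.
There are at most $2^{15}\Lambda\Delta/\varepsilon^2$ finite passes, each with one retraction and one search of level $0$.
The first pass in which $v_0$ is short is infinite.
By \eqref{eq:quad}, its point $z_J$ with $J\coloneqq\lceil\log_2D\rceil$ satisfies
\[
\|z_J-x^*\|\le\frac{\varepsilon}{\Lambda}\,2^{-D}=\delta .
\]
Summing the costs in Proposition~\ref{prop:weak} over the finite passes and the levels $j\le J$ proves the second bound.
\end{proof}

\section{Lower bounds on the number of retractions}\label{sec:lower}

\subsection{Oracle model and projections onto graphs}

Fix $\kappa,G,\Delta$, and consider all problems, in all dimensions, that satisfy Assumption~\ref{ass} with $\bar r=1/\kappa$.
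A method is given these constants, the entire function $f$, the point $x_0$, and $T_{x_0}\M$.
A query consists of a previously obtained point $x\in\M$ and a vector $v\in T_x\M$ with $\|v\|\le1/\kappa$.
The answer is $R_x(v)$ together with the tangent space at that point.
The method has no other access to $\M$.

Let $N(\varepsilon,\delta)$ be the least $N$ for which some randomized method, on every such problem, obtains a point within distance $\delta$ of $\Sigma_\varepsilon$ in at most $N$ queries with probability at least $1/2$.

Our hard manifolds are graphs, and their retraction is the nearest-point projection $R_x(v)=\Pi_\M(x+v)$~\cite{AM}.
Put $b\coloneqq\kappa/4$.

\begin{lemma}\label{lem:graph}
Let $h\colon\R^d\to\R$ be smooth with $\|\nabla^2h\|\le b$, and let $\M$ be its graph.
\begin{enumerate}
\item[{\rm (i)}] If $y\in\M$, $z-y\perp T_y\M$, and $\|z-y\|<1/b$, then $y$ is the unique nearest point of $\M$ to $z$.
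\item[{\rm (ii)}] For $v\in T_x\M$ with $\|v\|\le1/\kappa$, we have $\dist(x+v,\M)\le1/(8\kappa)$.
The projection retraction is defined for these vectors, and {\rm (A2)} and {\rm (A3)} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's theorem gives
\[
\dist(y',y+T_y\M)\le\frac b2\|y'-y\|^2\quad(y,y'\in\M),\qquad
\dist(x+v,\M)\le\frac b2\|v\|^2 .
\]
Under the hypotheses of (i), the first inequality implies
\[
\|z-y'\|^2\ge\|z-y\|^2+(1-b\|z-y\|)\|y'-y\|^2 ,
\]
which proves (i).
A nearest point always exists and satisfies the orthogonality condition, so (ii) follows.
\end{proof}

In particular, if the answer to a query on one such graph also lies on a second one and has the same tangent space there, then both graphs give the same answer.

Below, we choose a graph at random and bound the success probability of every deterministic method.
Averaging over the random seed then shows that every randomized method obeys the same bound on some graph.

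\subsection{Two hard families}

The first family uses the chain function and the random rotation argument of Carmon, Duchi, Hinder, and Sidford~\cite{CDHS}.
What must be checked in addition is that a projection reveals only one new direction of the chain.
Let $\Psi(t)\coloneqq0$ for $t\le1/2$ and $\Psi(t)\coloneqq\exp(1-(2t-1)^{-2})$ otherwise.
Let $\Phi(t)\coloneqq\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$, and define
\[
F_k(w)\coloneqq-\Psi(1)\Phi(w_1)+\sum_{i=2}^k\bigl[\Psi(-w_{i-1})\Phi(-w_i)-\Psi(w_{i-1})\Phi(w_i)\bigr].
\]
For every $k\ge1$, this smooth function satisfies
\begin{equation}\label{eq:chain}
\begin{gathered}
F_k(0)-\inf F_k\le12k,\qquad \|\nabla^2F_k\|\le152,\qquad\|\nabla F_k\|_\infty\le23,\\
|w_k|<1\quad\Longrightarrow\quad\|\nabla F_k(w)\|>1;
\end{gathered}
\end{equation}
see~\cite{CDHS} and~\cite[Lemma~2]{ACD}.

\begin{proposition}\label{prop:chain}
Let $\varepsilon\le G/4$ and $\delta\le\varepsilon/(\kappa G)$, and suppose that $K\coloneqq\lfloor2^{-15}\kappa G\Delta/\varepsilon^2\rfloor\ge1$.
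Then $N(\varepsilon,\delta)\ge K$.
The hard problems have a linear objective.
\end{proposition}

\begin{proof}
Let $U_1,\dots,U_K$ be a uniformly random orthonormal family in $\R^d$, with $d$ to be chosen.
Put $\lambda\coloneqq1216\,\varepsilon/(\kappa G)$, so that $b\lambda/152=2\varepsilon/G$, and define
\[
h_k(u)\coloneqq\frac{b\lambda^2}{152}\,F_k\left(\frac{\langle U_1,u\rangle}{\lambda},\dots,\frac{\langle U_k,u\rangle}{\lambda}\right).
\]
Each $h_k$ satisfies the hypothesis of Lemma~\ref{lem:graph}.
Let $\M$ be the graph of $h_K$, let $f(u,t)\coloneqq Gt$, and let $x_0\coloneqq(0,h_K(0))$.
By \eqref{eq:chain}, the initial gap is at most $24\varepsilon\lambda K\le\Delta$.
If $|\langle U_K,u\rangle|<\lambda$, then $\|\nabla h_K(u)\|>2\varepsilon/G$, and so
\[
\|\grad f(u,h_K(u))\|=\frac{G\|\nabla h_K(u)\|}{\sqrt{1+\|\nabla h_K(u)\|^2}}>\varepsilon .
\]
Thus, a point with $|\langle U_K,u\rangle|<\lambda/2$ has distance at least $\lambda/2>\delta$ from $\Sigma_\varepsilon$.
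The definition of $\Psi$ also shows that
\begin{equation}\label{eq:local}
|\langle U_i,u\rangle|<\lambda/2\text{ for all }i\ge k
\quad\Longrightarrow\quad h_K=h_k\text{ near }u.
\end{equation}

Fix a deterministic method with at most $K-1$ queries.
Consider an auxiliary run whose initial data come from $h_1$ and whose $k$th trial point $x+v=(a_k,t_k)$ is projected onto the graph of $h_{k+1}$.
Abort this run if a query is inadmissible or its distance to that graph is at least $1/b$.
Set $a_k\coloneqq0$ if no admissible $k$th query is made.
Then $a_k$ depends only on $U_1,\dots,U_k$, and $\|a_k\|\le5K/\kappa$.

For $i>k$, the conditional distribution of $U_i$ given $U_1,\dots,U_k$ is uniform on the unit sphere of their orthogonal complement.
Hence,
\[
\mathbb E\langle U_i,a_k\rangle^2\le\frac{(5K/\kappa)^2}{d-K}.
\]
For sufficiently large $d$, Markov's inequality and a union bound show that, with probability at least $3/4$,
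\begin{equation}\label{eq:event}
|\langle U_i,a_k\rangle|\le\lambda/4\qquad\text{for all }1\le k<i\le K.
\end{equation}

On this event, the true run equals the auxiliary run.
Indeed, the initial data agree by \eqref{eq:local}.
Suppose that the runs agree before the $k$th answer, and let $(u,h_K(u))$ be the true answer.
Orthogonality gives $u-a_k=(t_k-h_K(u))\nabla h_K(u)$.
By Lemma~\ref{lem:graph}(ii) and \eqref{eq:chain},
\[
|\langle U_i,u-a_k\rangle|\le\frac1{8\kappa}\cdot\frac{23b\lambda}{152}<\frac\lambda4
\qquad\text{for all }i.
\]
Together with \eqref{eq:event}, this yields $|\langle U_i,u\rangle|<\lambda/2$ for $i>k$.
Therefore, $h_K=h_{k+1}$ near $u$.
The auxiliary run is not aborted, and it gives the same answer by Lemma~\ref{lem:graph}(i).

Since $k\le K-1$, all obtained points satisfy $|\langle U_K,u\rangle|<\lambda/2$.
The method thus fails with probability at least $3/4$.
\end{proof}

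The second family hides the root of a scalar function by nested perturbations.
Doubly logarithmic lower bounds are also known for second-order methods in smooth convex optimization~\cite{ASS}.
We give a direct proof that covers randomized methods and projection queries.

\begin{proposition}\label{prop:root}
Let $\varepsilon\le G/4$, $\Delta\ge64\varepsilon^2/(\kappa G)$, and $D\coloneqq\log_2(\varepsilon/(\kappa G\delta))\ge1$.
Then $N(\varepsilon,\delta)\ge\log_2D-4$.
The hard problems have the convex objective $f(u,t)=G|t|$ on a curve in $\R^2$.
\end{proposition}

\begin{proof}
We may assume $D\ge12$.
Put $K\coloneqq\lfloor\log_2(D/12)\rfloor$ and $s\coloneqq4\varepsilon/G\le1$.
Define
\[
\theta_k\coloneqq2^{-12\cdot2^k+k+11},\qquad
\ell_k\coloneqq\frac sb\,\theta_k,\qquad
\omega_k\coloneqq\frac{s}{32b}\,\theta_k^2 .
\]
Then $\theta_k\le\theta_0=1/2$, $\ell_{k+1}=2^{-k-5}\omega_k$, and $\omega_k+\ell_{k+1}\le\ell_k/2$.
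Choose a smooth function $\chi$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\chi'|,|\chi''|\le32$.
Let $\xi_k$ be independent and uniform on $[-\omega_k,\omega_k]$.
Starting from $c_0\coloneqq0$ and $h_0(u)\coloneqq su$, put
\[
c_{k+1}\coloneqq c_k+\xi_k,\qquad
h_{k+1}(u)\coloneqq h_k(u)-s\xi_k\,\chi\left(\frac{u-c_k}{\ell_k}\right),\qquad
\mathcal I_k\coloneqq[c_k-\ell_k,c_k+\ell_k].
\]

The interval $\mathcal I_{k+1}$ lies in the middle half of $\mathcal I_k$.
By induction, $h_k(u)=s(u-c_k)$ on $\mathcal I_k$, and all later functions agree with $h_k$ outside $\mathcal I_k$.
On $\mathcal I_k$, we have
\[
|h_{k+1}''|\le\frac{32s\omega_k}{\ell_k^2}=b,\qquad
|h_{k+1}'-s|\le\frac{32s\omega_k}{\ell_k}\le\frac s2 .
\]
Thus, every $h_k$ satisfies $|h_k''|\le b$ and $h_k'\ge s/2$ on $\R$.

Let $\M$ be the graph of $h_K$, and let $x_0\coloneqq(-2\ell_0,-2s\ell_0)$.
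The initial gap is $64\varepsilon^2/(\kappa G)\le\Delta$.
The only root of $h_K$ is $c_K$.
At every point of $\M$ other than $(c_K,0)$, the Riemannian gradient has norm at least $2\varepsilon/\sqrt{1+s^2/4}>\varepsilon$.
Hence, $\Sigma_\varepsilon=\{(c_K,0)\}$.

Fix a deterministic method with at most $K$ queries.
In an auxiliary run, project its $k$th trial point $(a_k,t_k)$ onto the graph of $h_k$, and stop if the abscissa $u$ of the answer belongs to $\mathcal I_k$.
Until that happens, every obtained point lies on all later graphs and has the same tangent line there.
By Lemma~\ref{lem:graph}, the auxiliary run is therefore well defined and agrees with the true run until it stops.

If it stops at query $k$, then the answer is $(u,s(u-c_k))$ and its tangent direction is $(1,s)$.
Orthogonality gives
\[
|a_k+st_k-c_k|=(1+s^2)|u-c_k|\le2\ell_k .
\]
The trial point and $c_{k-1}$ depend only on $\xi_0,\dots,\xi_{k-2}$, whereas $c_k=c_{k-1}+\xi_{k-1}$.
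The probability of stopping at query $k$ is therefore at most $2\ell_k/\omega_{k-1}=2^{-k-3}$.

With probability at least $7/8$, the run never stops.
All obtained points then have abscissa outside $\mathcal I_K$, so their distance from $\Sigma_\varepsilon$ exceeds
\[
\ell_K\ge\frac{\varepsilon}{\kappa G}\,2^{-12\cdot2^K}\ge\delta .
\]
It follows that $N(\varepsilon,\delta)\ge K+1\ge\log_2D-4$.
\end{proof}

\subsection{The optimal number of retractions}

\begin{theorem}\label{thm:minimax}
Suppose that $0<\varepsilon\le G/4$, $A\coloneqq\kappa G\Delta/\varepsilon^2\ge2^{15}$, and $0<\delta\le\varepsilon/(2\kappa G)$.
Put $D\coloneqq\log_2(\varepsilon/(\kappa G\delta))$.
In the oracle model above,
\[
\max\bigl\{\lfloor2^{-15}A\rfloor,\ \log_2D-4\bigr\}
\le N(\varepsilon,\delta)\le2^{15}A+\lceil\log_2D\rceil .
\]
In particular, \eqref{eq:main} holds with absolute constants, and
\[
N(\varepsilon,\delta)=\log_2\log_2(1/\delta)+O(1)
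\]
as $\delta\to0$ with the other parameters fixed.
The upper bound is attained by a deterministic method using finitely many values of $f$.
The lower bound holds even for convex objectives on smooth hypersurfaces with the projection retraction.
\end{theorem}

\begin{proof}
The lower bound follows from Propositions~\ref{prop:chain} and~\ref{prop:root}.
For the upper bound, run Algorithm~\ref{alg} with the search of Proposition~\ref{prop:general} and the initial radius $r_*=2^{-12}\varepsilon/(\kappa G)\le1/\kappa$.
Theorem~\ref{thm:conv} applies with $m=0$.
The infinite pass begins after at most $2^{15}A$ retractions.
By \eqref{eq:quad}, another $\lceil\log_2D\rceil$ retractions give a point within distance $\delta$ of $x^*\in\Sigma_\varepsilon$.
\end{proof}

\section{Applications to several classes of problems}\label{sec:app}

\subsection{The sphere and the Stiefel manifold}

For matrices $X,Y$ with orthonormal columns, the component of $Y-X$ normal to the Stiefel manifold at $X$ is $-\frac12X(Y-X)^\top(Y-X)$.
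The polar retraction $R_X(V)=(X+V)(I+V^\top V)^{-1/2}$ satisfies
\[
\|R_X(V)-X-V\|_F=\|(I+V^\top V)^{1/2}-I\|_F\le\tfrac12\|V\|_F^2 .
\]
Thus, (A2) and (A3) hold with $\kappa=1/2$ in every dimension, including the case of the sphere.
Theorem~\ref{thm:weak} applies, for example, to a Rayleigh quotient or a Brockett cost with an $\ell_1$ penalty.
For $\delta$ of order $\varepsilon$, it retains the $O(\varepsilon^{-4})$ subgradient count of~\cite{Li} while reducing the retraction count from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$.

\subsection{Smooth objectives}

For differentiable objectives, as in~\cite{SYA}, we obtain a small gradient at a computed point.
The retraction count depends only doubly logarithmically on the smoothness constant.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds with $\bar r=2^{-12}\varepsilon/(\kappa G)$, that $0<\varepsilon\le G$, and that $\nabla f$ is $L$-Lipschitz.
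With the search of Proposition~\ref{prop:general}, or that of Proposition~\ref{prop:weak} if $f$ is convex, Algorithm~\ref{alg} computes $z\in\M$ with $\|\grad f(z)\|\le2\varepsilon$ in at most $2^{15}\kappa G\Delta/\varepsilon^2+J$ retractions, where $J\coloneqq\lceil\log_2\log_2(4+L/(\kappa G))\rceil$.
\end{corollary}

\begin{proof}
Let $z\coloneqq z_J$ in the infinite pass, and suppose that $g\coloneqq\grad f(z)\ne0$.
The point $y\coloneqq R_z(-r_Jg/\|g\|)$ satisfies
\[
\|y-z\|\le r_J+\kappa r_J^2\le\tfrac32r_J,\qquad
f(y)\le f(z)-r_J\|g\|+(L/2+\kappa G)r_J^2 .
\]
Lemma~\ref{lem:transfer} at level $J-1$ gives $\|g\|\le\varepsilon+(L/2+2\kappa G)r_J$.
The choice of $J$ ensures $r_J\le\varepsilon/(4\kappa G+L)$, which completes the proof.
\end{proof}

\subsection{Composite problems}

On a graph, a retraction amounts to an evaluation of the defining map.
This gives a result for the composite problems of~\cite{DIL,DP}, with an outer function that need not be convex.

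\begin{corollary}
Let $\psi\colon\R^q\to\R$ be $\ell$-Lipschitz.
Let $c\colon\R^d\to\R^q$ have a bounded, $\beta$-Lipschitz Jacobian $c'$, and suppose that $\psi(c(u_0))-\inf\psi\circ c\le\Delta$.
For $\varepsilon>0$ and $0<\delta\le\varepsilon/(\ell\beta)$, one can compute a point within distance $\delta$ of some $u^*$ with
\[
\dist\bigl(0,c'(u^*)^\top\partial\psi(c(u^*))\bigr)\le\sqrt2\,\varepsilon
\]
using finitely many values of $\psi$ and at most
\[
1+2^{14}\frac{\ell\beta\Delta}{\varepsilon^2}+\left\lceil\log_2\log_2\frac{2\varepsilon}{\ell\beta\delta}\right\rceil
\]
evaluations of $(c,c')$.
\end{corollary}

\begin{proof}
Choose $B\ge\max\{\sup\|c'\|,\varepsilon/\ell\}$.
Let $\M$ be the graph of $c/B$, and let $f(u,t)\coloneqq\psi(Bt)$.
At the point above $u$, retract the tangent vector $(a,c'(u)a/B)$ to $(u+a,c(u+a)/B)$.
By Taylor's theorem, Assumption~\ref{ass} holds with $G=\ell B$, $\kappa=\beta/(2B)$, and any $\bar r$.
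Theorem~\ref{thm:conv} with $\bar r=r_*$ and $\rho=0$ gives the stated count.
At the limit point, some $\zeta\in\partial\psi(c(u^*))$ satisfies
\[
|\langle c'(u^*)^\top\zeta,a\rangle|
=|\langle(0,B\zeta),(a,c'(u^*)a/B)\rangle|\le\sqrt2\,\varepsilon\|a\|
\]
for all $a\in\R^d$, as required.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We determined, up to absolute constants, the worst-case number of retractions needed to come within distance $\delta$ of an $\varepsilon$-stationary point of a Lipschitz objective, in the range of Theorem~\ref{thm:minimax}.
The dependence on $\delta$ is that of Newton's method for a simple root, although no nondegeneracy is assumed.

The quadratic rate concerns a fixed $\varepsilon>0$, and the limit need not be exactly stationary.
The lower bounds concern manifolds known only through the oracle, and they do not apply to an explicitly given manifold such as the Stiefel manifold.
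We have not shown that the subgradient count in Theorem~\ref{thm:weak}, or the dependence of its retraction count on $\rho$, is optimal.
The constants have not been tuned, and the numerical performance of the method remains to be studied.

\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony, and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{AM} P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
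\bibitem{BAC} N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39, 2019.
\bibitem{BF} J. V. Burke and M. C. Ferris. A Gauss--Newton method for convex composite optimization. \emph{Math. Program.}, 71, 1995.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CMSZ} S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.
\bibitem{DDS} D. Davis, D. Drusvyatskiy, and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models: Error bounds, convergence, and termination criteria. \emph{Math. Program.}, 185, 2021.
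\bibitem{DL} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.}, 43, 2018.
\bibitem{DP} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178, 2019.
\bibitem{Eke} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.
\bibitem{Fed} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem{JMSZ} B. Jiang, S. Ma, A. M.-C. So, and S. Zhang. Vector transport-free SVRG with general retraction for Riemannian optimization: Complexity analysis and practical implementation. arXiv:1705.09059, 2017.
\bibitem{KS} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{Li} X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. \emph{SIAM J. Optim.}, 31, 2021.
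\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SYA} H. Sato, Y. Yamakawa, and K. Aihara. Modified Armijo line search in optimization on Riemannian submanifolds with reduced computational cost. arXiv:2304.02197, 2023.
\bibitem{TMG} T. Taminiau, E. Massart, and G. N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751, 2026.
\end{thebibliography}

\end{document}
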